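\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,mathtools,enumerate}

\newcommand{\R}{\mathbb R}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{On the number of stationary points needed to minimize\\
quadratic functions with cubic regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic function with cubic regularization can be globally minimized by
restarting an arbitrary local solver. Cristofari, Dehghan Niri and Lucidi showed
that $2(k+1)$ stationary points suffice, where $k$ counts the distinct negative
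eigenvalues of the quadratic term. We give a closed-form restart that combines
the last two stationary points with a leftmost eigenvector. It reaches relative
error $\epsilon$ within $1.45\log_2(1/\epsilon)+13$ stationary points on every
instance. It reaches an exact global minimizer within a number of stationary
points that is at most $2k+1$ and at most logarithmic in the inverse relative
eigengap. Next, we prove that these bounds are optimal in a broad class of
restart rules, exactly for $2k+1$ and up to a constant factor for the logarithmic
ones. Rules in this class that remember only one stationary point, such as the
known one, need $\Omega(1/\epsilon)$ restarts. The logarithmic dependence on
$\epsilon$ persists with inexact directions and approximate stationary points.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the problem
\begin{equation}\label{prob}
m^*:=\min_{s\in\R^n}\ m(s),\qquad
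m(s):=c^Ts+\frac12 s^TQs+\frac13\sigma\norm s^3,
\end{equation}
with $c\in\R^n$, $Q$ symmetric, $\sigma>0$ and $\norm\cdot$ the Euclidean norm.

Problem~\eqref{prob} defines the step of cubic regularization
methods~\cite{griewank,np,cgt}, and it is closely related to the trust-region
subproblem. Although it may be non-convex, several dedicated methods solve it
globally. They are based on a secular equation~\cite{np,cgt}, a generalized
eigenvalue problem~\cite{lieder}, a convex reformulation~\cite{jyz}, or suitably
initialized gradient and Krylov iterations~\cite{cd19,cd20}. See
also~\cite{bv,msa} for first-order methods in the trust-region case.

A different approach treats the solver as a black box. One only assumes that it
returns a stationary point which is no worse than its starting point, and one
restarts it whenever the output is not a global minimizer. For trust-region
problems this approach goes back to Lucidi, Palagi and Roma~\cite{lpr} and to
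Pham Dinh and Le Thi~\cite{pl}. For problem~\eqref{prob}, Cristofari, Dehghan
Niri and Lucidi~\cite{cdl} gave a closed-form point that improves on any
non-global stationary point. They deduced that $2(k+1)$ calls to the solver
suffice, where $k$ is the number of distinct negative eigenvalues of $Q$. It is
also known that there is at most one local non-global minimizer~\cite{hsy} and
that stationary values decrease as the norm increases~\cite{wsx}. However, to
our knowledge, the best bound for a black-box solver has remained linear in $k$,
which can equal $n$, and no rate independent of $k$ was available.

Here we show that remembering one more stationary point changes the picture. We
define a closed-form restart whose decrease is at least an explicit multiple of
the previous decrease. Given a leftmost eigenvector of $Q$, which is computed
once, a restart costs $O(n)$ operations. For every local solver and every
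$\epsilon\in(0,1)$, the resulting scheme finds
\begin{enumerate}[(i)]
\item a point with $m(s)-m^*\le\epsilon\abs{m^*}$ in at most
$13+1.45\log_2(1/\epsilon)$ calls, independently of $n$, $k$, $c$, $Q$ and
$\sigma$;
\item a global minimizer in at most $\min\{2k+1,\ 10+1.45\log_2(1/\chi)\}$
calls, where $\chi\in(0,1]$, defined in~\eqref{chi}, is small only if the two
smallest distinct eigenvalues of $Q$ nearly coincide and $c$ is nearly
orthogonal to the leftmost eigenspace.
\end{enumerate}
We also give lower bounds for all rules that restart in the span of the previous
stationary points, a leftmost eigenvector and a Krylov space of any fixed
dimension. In the worst case they need $\log_2(1/\epsilon)-3$ calls for~(i),
and $2k+1$ calls, or $\log_2(1/\chi)-1$ calls, for~(ii). If only the last
stationary point is kept, as in~\cite{cdl}, the logarithms become
$1/(16\epsilon)$ and $1/(8\chi)$. So the gain over the known restart is
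exponential, and it could not be obtained by a finer analysis of that restart.
All our bounds count calls to the solver. We make no claim of improving the
arithmetic cost of the dedicated methods above.

Section~\ref{sec:prop} contains the new restart and the upper bounds, and
Section~\ref{sec:lower} the lower bounds. Approximate stationary points are
treated in Section~\ref{sec:approx}, and Section~\ref{sec:concl} concludes.

\section{Properties of pairs of stationary points}\label{sec:prop}
We begin with the notation and with the characterization of global minimizers
from~\cite[Theorem~3.1]{cgt}.

\begin{definition}
For $s\in\R^n$, let $\lambda(s):=\sigma\norm s$. The point $s$ is stationary if
\[
\nabla m(s)=c+(Q+\lambda(s)I)s=0,
\]
and in this case $\lambda(s)$ is called its multiplier.
\end{definition}

\begin{theorem}\label{th:opt}
The global minimizers of~\eqref{prob} are the stationary points $s$ for which
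$Q+\lambda(s)I$ is positive semidefinite.
\end{theorem}

Let $\mu_1<\mu_2<\cdots$ be the distinct eigenvalues of $Q$, with
$\mu_2:=+\infty$ if there is only one. Let $\beta_i$ be the norm of the
projection of $c$ onto the eigenspace of $\mu_i$. If $k=0$, every stationary
point is a global minimizer, so we assume $k\ge1$ and set
\begin{equation}\label{chi}
\gamma:=-\mu_1,\qquad \delta(s):=\gamma-\lambda(s),\qquad
\chi:=\min\Bigl\{1,\max\Bigl\{\frac{\mu_2-\mu_1}{\gamma},
\frac{\sigma\beta_1}{\gamma^2}\Bigr\}\Bigr\}.
\end{equation}
A stationary point is non-global exactly when $\delta(s)>0$. The substitution
$s=(\gamma/\sigma)x$ gives an equivalent problem with $\gamma=\sigma=1$, which
we call \emph{normalized}. It divides $\lambda$ and $\delta$ by $\gamma$,
gradients by $\gamma^2/\sigma$ and objective values by $\gamma^3/\sigma^2$. The
constructions below commute with this scaling.

We will use two elementary identities. The first appears in~\cite{cd19} when $s$
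is a global minimizer. The second is a cubic analogue of an identity of
Gander~\cite{gander}, and the ordering of stationary values that it implies
is~\cite[Lemma~4.1]{wsx}.

\begin{lemma}\label{lem:id}
Let $x,s\in\R^n$, $w:=x-s$ and $h:=\lambda(s)-\lambda(x)$. Then
\begin{align}
m(x)-m(s)&=\nabla m(s)^Tw+\frac12w^T(Q+\lambda(s)I)w
+\frac\sigma6(\norm x-\norm s)^2(2\norm x+\norm s),\label{id1}\\
m(x)-m(s)&=\frac12\bigl(\nabla m(x)+\nabla m(s)\bigr)^Tw
+\frac h4\Bigl(\norm w^2-\frac{h^2}{3\sigma^2}\Bigr).\label{id2}
\end{align}
The last term of~\eqref{id2} has the sign of $h$. In particular, if $x$ and $s$
are stationary, then $m(x)-m(s)$ has the sign of $\lambda(s)-\lambda(x)$.
\end{lemma}

\begin{proof}
The function $x\mapsto c^Tx+\frac12x^T(Q+\lambda(s)I)x$ is quadratic, has
gradient $\nabla m(s)$ at $s$, and differs from $m$ by
$\frac\sigma3\norm x^3-\frac\sigma2\norm s\norm x^2$. Expanding it at $s$
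gives~\eqref{id1}. Exchanging $x$ and $s$ in~\eqref{id1} and subtracting
gives~\eqref{id2}. The claim on the sign follows from
$\norm w\ge\abs h/\sigma$.
\end{proof}

For a global minimizer $s^*$, identity~\eqref{id1} with $x=0$ and
Theorem~\ref{th:opt} give
\begin{equation}\label{mstar}
\abs{m^*}\ge\frac\sigma6\norm{s^*}^3\ge\frac{\gamma^3}{6\sigma^2}.
\end{equation}

We can now state the new restart. Its last move, along a direction $d$ to a
prescribed sphere, is the classical hard-case step~\cite{ms}, used
for~\eqref{prob} in~\cite{jyz}. The function $F$ in the proof also comes from
the reformulation in~\cite{jyz}. The new ingredients are the point $y$ in
case~(b) and the estimate~\eqref{decb}.

\begin{theorem}\label{th:step}
Let $\bar s$ be a stationary point and $d$ a unit vector such that
\[
a:=-d^T(Q+\lambda(\bar s)I)d>0.
\]
Set $\theta:=-d^TQd=\lambda(\bar s)+a$ and define $y$ in one of two ways:
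\begin{enumerate}[(a)]
\item $y:=\bar s$;
\item given a stationary point $\tilde s$ with $m(\tilde s)>m(\bar s)$,
\[
y:=\bar s+\frac a{2a+h}(\tilde s-\bar s),\qquad
h:=\lambda(\bar s)-\lambda(\tilde s).
\]
\end{enumerate}
Let $\hat s$ be the point with smaller objective value among $y+\alpha_\pm d$,
where
\[
\alpha_\pm:=-y^Td\pm\sqrt{(y^Td)^2+\theta^2/\sigma^2-\norm y^2}.
\]
Then, in cases (a) and (b) respectively,
\begin{align}
m(\bar s)-m(\hat s)&\ge\frac{a^2\theta}{6\sigma^2},\label{deca}\\
m(\bar s)-m(\hat s)&\ge\frac{a^2\theta}{6\sigma^2}
+\frac{m(\tilde s)-m(\bar s)}{(1+h/a)^2-1}.\label{decb}
\end{align}
\end{theorem}

\begin{proof}
Define
\[
F(x):=c^Tx+\frac12x^T(Q+\theta I)x-\frac{\theta^3}{6\sigma^2}.
\]
A direct computation shows that
\begin{equation}\label{mF}
m(x)-F(x)=\frac{(\theta-\lambda(x))^2(\theta+2\lambda(x))}{6\sigma^2},\qquad
\nabla F(x)=\nabla m(x)+(\theta-\lambda(x))x.
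\end{equation}
In case~(b), $h>0$ by Lemma~\ref{lem:id}. So in both cases
$\norm y\le\norm{\bar s}<\theta/\sigma$, and $\alpha_-<0<\alpha_+$. The points
$y+\alpha_\pm d$ have norm $\theta/\sigma$, hence $m=F$ at both. Since
$d^T(Q+\theta I)d=0$, the function $F$ is affine on the segment joining them,
which contains $y$. Thus $m(\hat s)\le F(y)$, and~\eqref{mF} gives
\begin{equation}\label{round}
m(\bar s)-m(\hat s)\ge\frac{a^2\theta}{6\sigma^2}+F(\bar s)-F(y).
\end{equation}
This proves~\eqref{deca}.

In case~(b), let $w:=\tilde s-\bar s$ and $t:=a/(2a+h)\in(0,1/2)$. As $F$ is
quadratic,
\begin{equation}\label{interp}
F(y)-F(\bar s)=\Bigl(t-\frac{t^2}2\Bigr)\nabla F(\bar s)^Tw
+\frac{t^2}2\nabla F(\tilde s)^Tw.
\end{equation}
By stationarity, $\nabla F(\bar s)=a\bar s$ and
$\nabla F(\tilde s)=(a+h)\tilde s$. From $\norm{\tilde s}\le\norm{\bar s}$ we
get $\bar s^Tw\le-\norm w^2/2$ and $\tilde s^Tw\le\norm w^2/2$. Therefore
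\begin{equation}\label{Fdec}
F(\bar s)-F(y)\ge\Bigl(\frac{ta}2-\frac{t^2(2a+h)}4\Bigr)\norm w^2
=\frac{ta}4\norm w^2.
\end{equation}
Finally, \eqref{id2} gives $m(\tilde s)-m(\bar s)\le h\norm w^2/4$, and
$ta/h=1/((1+h/a)^2-1)$. Together with~\eqref{round} and~\eqref{Fdec}, this
proves~\eqref{decb}.
\end{proof}

\begin{remark}
By Theorem~\ref{th:opt}, a suitable $d$ exists at every non-global stationary
point. Once $d$ and $\theta$ are known, $\hat s$ costs $O(n)$ operations. Indeed,
the choice between $\alpha_+$ and $\alpha_-$ is decided by the sign of
$\nabla F(y)^Td$, and $\nabla F(y)$ equals $a\bar s$ in case~(a) and
$(1-t)a\bar s+t(a+h)\tilde s$ in case~(b).
\end{remark}

Theorem~\ref{th:step} leads to the following scheme, in which $\kappa\in(0,1]$
measures the quality of the directions. The value $\kappa=1$ is obtained by
using the same leftmost eigenvector at every iteration.

\medskip\noindent\textbf{Algorithm 1.} Compute a stationary point $s_1$. For
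$j=1,2,\dots$:
\begin{enumerate}[1.]
\item Stop if $Q+\lambda(s_j)I$ is positive semidefinite.
\item Take a unit vector $d_j$ with
$d_j^T(Q+\lambda(s_j)I)d_j\le-\kappa\,\delta(s_j)$.
\item Compute $\hat s_j$ from Theorem~\ref{th:step} with $\bar s=s_j$ and
$d=d_j$, using (a) if $j=1$, and (b) with $\tilde s=s_{j-1}$ otherwise.
\item Compute any stationary point $s_{j+1}$ with $m(s_{j+1})\le m(\hat s_j)$.
\end{enumerate}

The analysis rests on a dichotomy in~\eqref{decb}. Either the multiplier moves
substantially towards $\gamma$, or the next decrease is much larger than the
last one. The second event cannot occur too often, because the error is bounded
in terms of $\delta$. We state this bound in a form that will also serve in
Section~\ref{sec:approx}.

\begin{lemma}\label{lem:err}
In a normalized problem, let $\delta(s)\ge0$ and $\norm{\nabla m(s)}\le\eta$.
Then
\[
m(s)-m^*\le(2+\eta)\eta+\frac12(2+\eta)^2\delta(s).
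\]
In particular, $m(s)-m^*\le2\delta(s)$ if $s$ is stationary.
\end{lemma}

\begin{proof}
Write $\lambda=\norm s\le1$ and $\delta=1-\lambda$. For $x\in\R^n$, let
$u:=\norm x+\lambda\ge\norm{x-s}$. By~\eqref{id1},
\[
m(s)-m(x)\le\psi(u):=\eta u+\frac\delta2u^2-\frac16(u-2\lambda)^2(2u-\lambda).
\]
We have $\psi'(u)=\eta+\delta u-(u-\lambda)(u-2\lambda)$. If $u\ge2+\eta$, then
$u-\lambda\ge u/2\ge1$ and $u-2\lambda\ge\eta+2\delta$, so $\psi'(u)\le0$. It
therefore suffices to consider $u\in[\lambda,2+\eta]$, where
$\psi(u)\le\eta u+\delta u^2/2$.
\end{proof}

The next lemma turns the dichotomy into a rate.

\begin{lemma}\label{lem:rec}
Let $\kappa,\omega\in(0,1]$, $C\ge1$ and $\rho\in(0,1)$, with
$\rho^{1-2/\kappa}\le\omega+\rho$. Suppose that
$1\ge\delta_1>\dots>\delta_N>0$ and that $D_1,\dots,D_N$ satisfy
$D_1\ge\kappa^3\delta_1^2/6$, $D_N\le C\delta_N$ and
\begin{equation}\label{rec}
D_j\ge\omega D_{j-1}
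\biggl[\Bigl(1+\frac{\delta_{j-1}-\delta_j}{\kappa\delta_j}\Bigr)^2-1\biggr]^{-1},
\qquad j=2,\dots,N.
\end{equation}
Then $\delta_N\le6C\kappa^{-3}\rho^{N-1}$.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. For $N\ge2$, let
$r:=(\delta_N/\delta_1)^{1/(N-1)}$. If $r\le\rho$, then $\delta_N\le\rho^{N-1}$,
so assume $r>\rho$. Set $u_j:=\log(\delta_{j-1}/\delta_j)$. By Bernoulli's
inequality, the expression in square brackets in~\eqref{rec} is at most
$e^{2u_j/\kappa}-1$. The function $u\mapsto\log(e^{2u/\kappa}-1)$ is concave on
$(0,\infty)$, and the mean of $u_2,\dots,u_N$ is $-\log r$. By Jensen's
inequality,
\[
C\delta_N\ge D_N\ge\frac{\kappa^3\delta_1^2}6
\Bigl(\frac\omega{r^{-2/\kappa}-1}\Bigr)^{N-1}
=\frac{\kappa^3\delta_N^2}6\Bigl(\frac\omega{r^{2-2/\kappa}-r^2}\Bigr)^{N-1}.
\]
Since $\kappa\le1$, the quantity $r^{2-2/\kappa}-r^2$ decreases with $r$. It is
thus at most $\rho(\rho^{1-2/\kappa}-\rho)\le\omega\rho$, and the claim follows.
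\end{proof}

The condition on $\rho$ always holds for $\rho=(1+\omega)^{-\kappa/2}$. If
$\kappa=\omega=1$, it also holds for $\rho=(\sqrt5-1)/2$.

For finite termination we need to count multipliers. The argument is that
of~\cite{lpr} and~\cite[Proposition~1]{cdl}, and the number $2k+1$ is implicit
in the latter. We give it in a form that also covers multipliers for which
$Q+\lambda I$ is singular.

\begin{proposition}\label{prop:count}
There are at most $2k+1$ distinct multipliers. At most two of them lie in the
interval $(\max\{0,-\mu_2\},\gamma)$.
\end{proposition}

\begin{proof}
If $c=0$, the multipliers are $0,-\mu_1,\dots,-\mu_k$ and both claims hold. If
$c\ne0$, every multiplier $\lambda$ is positive. Either $\lambda=-\mu_i$ for
some $i\le k$ with $\beta_i=0$, or $Q+\lambda I$ is invertible and
\[
G(\lambda):=\sum_{i:\,\beta_i\ne0}\frac{\beta_i^2}{\lambda^2(\mu_i+\lambda)^2}
=\frac1{\sigma^2}.
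\]
Let $k'$ be the number of indices $i\le k$ with $\beta_i\ne0$. The poles of $G$
divide $(0,\infty)$ into $k'$ bounded intervals and an unbounded one. On each of
them $G$ is strictly convex, because the logarithm of every term is. On the
unbounded one, $G$ is also strictly decreasing. Hence there are at most
$(k-k')+2k'+1\le2k+1$ multipliers. The interval in the statement contains no
point $-\mu_i$, so the second claim follows from strict convexity.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{th:main}
Let $\rho:=(\sqrt5-1)/2$ if $\kappa=1$, and $\rho:=2^{-\kappa/2}$ otherwise.
Every point $s_N$ generated by Algorithm~1 satisfies
\begin{equation}\label{rate}
m(s_N)-m^*\le\frac{24}{\kappa^3}\,\rho^{N-1}\frac{\gamma^3}{\sigma^2}
\le\frac{144}{\kappa^3}\,\rho^{N-1}\abs{m^*}.
\end{equation}
Moreover, the algorithm stops at a global minimizer $s_M$, with
\begin{equation}\label{finite}
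M\le\min\Bigl\{2k+1,\ 4+\log_{1/\rho}\frac{12}{\kappa^3\chi}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the problem is normalized. By Theorem~\ref{th:step}, the
values $m(s_j)$ strictly decrease. By Lemma~\ref{lem:id}, so do the numbers
$\delta_j:=\delta(s_j)\le1$. Proposition~\ref{prop:count} gives $M\le2k+1$, and
$s_M$ is a global minimizer by Theorem~\ref{th:opt}. In particular,
\eqref{rate} holds for $N=M$.

Let $N<M$ and set $D_j:=m(s_j)-m(s_{j+1})$ for $j\le N$. At iteration $j$ we have
\begin{equation}\label{atheta}
a\ge\kappa\delta_j,\qquad\theta\ge1-\delta_j+\kappa\delta_j\ge\kappa,
\end{equation}
and $h=\delta_{j-1}-\delta_j$ if $j\ge2$. So~\eqref{deca} gives
$D_1\ge\kappa^3\delta_1^2/6$, and~\eqref{decb} gives~\eqref{rec} with
$\omega=1$. By Lemma~\ref{lem:err}, $D_N\le m(s_N)-m^*\le2\delta_N$.
Lemma~\ref{lem:rec} with $C=2$ yields
\begin{equation}\label{deltaN}
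\delta_N\le12\kappa^{-3}\rho^{N-1}.
\end{equation}
Now~\eqref{rate} follows from Lemma~\ref{lem:err} and~\eqref{mstar}.

For the second bound in~\eqref{finite}, we may assume $M\ge4$. The points
$s_{M-3}$, $s_{M-2}$, $s_{M-1}$ have increasing multipliers, all smaller than
$1$. By Proposition~\ref{prop:count}, the first of these is at most
$\max\{0,-\mu_2\}$, that is, $\delta_{M-3}\ge\min\{1,\mu_2-\mu_1\}$. Projecting
the equation $\nabla m(s_{M-3})=0$ onto the eigenspace of $\mu_1$, we also get
$\beta_1\le\delta_{M-3}\norm{s_{M-3}}\le\delta_{M-3}$. Hence
$\chi\le\delta_{M-3}\le12\kappa^{-3}\rho^{M-4}$, by~\eqref{deltaN}.
\end{proof}

For $\kappa=1$ we have $\log_{1/\rho}2<1.45$, $\log_{1/\rho}12<6$ and
$\log_{1/\rho}144<11$. This gives the bounds announced in the introduction.

\begin{corollary}\label{cor}
Let $\kappa=1$ and $\epsilon\in(0,1)$. Algorithm~1 computes at most
$13+1.45\log_2(1/\epsilon)$ stationary points to achieve
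$m(s)-m^*\le\epsilon\abs{m^*}$, and at most
$\min\{2k+1,\,10+1.45\log_2(1/\chi)\}$ to find a global minimizer.
\end{corollary}

\section{Lower bounds on the number of stationary points}\label{sec:lower}
We now ask whether another restart could do better. As in lower bounds for
Krylov methods (see~\cite{cd20}), we describe a rule by the subspace in which it
works. In the instances of Theorems~\ref{th:lower} and~\ref{th:exact}, the
eigenvalue $\mu_1$ is simple, with unit eigenvector $v$.

\begin{definition}
Given an integer $p\ge0$ and the stationary points $s_1,\dots,s_j$ returned so
far, let
\[
S_0=S_0':=\spn\{v,c,Qc,\dots,Q^pc\},
\]
\[
S_j:=S_0+\spn\{s_1,\dots,s_j\},\qquad S_j':=S_0+\spn\{s_j\}.
\]
A rule has degree $p$ if, for all $j\ge0$, it starts call $j+1$ at a point of
$S_j$. It is memoryless if that point lies in $S_j'$.
\end{definition}

The choice within the subspace is arbitrary. For example, a rule may minimize
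$m$ over it. Since $Qs_j=-c-\lambda(s_j)s_j$, these subspaces also contain
$Qs_j,\dots,Q^{p+1}s_j$. When started at the origin or at the Cauchy point, with
$d=v$, Algorithm~1 has degree $0$, and the rule of~\cite[Theorem~2]{cdl} is
memoryless of degree $0$.

If stationary points $s_1,\dots,s_N$ satisfy
\begin{equation}\label{chain}
m(s_{j+1})<\min_{x\in S_j}m(x),\qquad j=0,\dots,N-1,
\end{equation}
then the solver may return them, in this order, against every rule of degree
$p$. The same holds for memoryless rules with $S_j'$ in place of $S_j$.

\begin{theorem}\label{th:lower}
Let $N\ge1$ and $p\ge0$. For each of the following statements, there is an
instance of~\eqref{prob} with $k=N+1$ on which it holds.
\begin{enumerate}[(a)]
\item $\chi>2^{-N-2}$ and, against every rule of degree $p$, the solver may
return points with $m(s_j)-m^*>2^{-j-3}\abs{m^*}$ for $j=1,\dots,N$.
\item $\chi>1/(8N)$ and, against every memoryless rule of degree $p$, the solver
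may return points with $m(s_j)-m^*>\abs{m^*}/(16j)$ for $j=1,\dots,N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $1/\delta_j:=2^{j+2}-3$ in case~(a), and $1/\delta_j:=8j-3$ in case~(b). In
both cases $\delta_j\le\delta_1=1/5$. Let $w_0:=1/2$, $b_0\in(0,1)$, and
$w_l:=1/(2p+2)$, $b_l:=l$ for $l=1,\dots,p+1$. Denote by $\pi_l$ the Lagrange
basis polynomials of the nodes $b_0,\dots,b_{p+1}$. The number
\[
H:=\sum_{l=0}^{p+1}\frac{\pi_l(0)^2}{w_l}
\]
tends to $2$ as $b_0\to0$. We fix $b_0$ so that $H<5$.

For a large parameter $L$, let
\[
A:=\diag(0,\delta_1,\dots,\delta_N,Lb_0,\dots,Lb_{p+1}),
\]
and call $v,e_1,\dots,e_N,f_0,\dots,f_{p+1}$ the coordinate vectors. Set
\[
\sigma:=1,\qquad Q:=A-I,\qquad z_l:=\sqrt{\frac{w_l}{Lb_l}},\qquad
z:=\sum_lz_lf_l,\qquad c:=-Az.
\]
For large $L$ we have $k=N+1$, $\gamma=1$ and $\chi=\delta_N$. Moreover,
$z^TAz=1$, and $z\to0$ as $L\to\infty$. By Theorem~\ref{th:opt},
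$s^*:=z+\sqrt{1-\norm z^2}\,v$ is a global minimizer, and
$m^*=-\frac12z^TAz-\frac16=-\frac23$. Define
\[
s_j:=\xi_je_j+\sum_l\frac{Lb_l}{Lb_l-\delta_j}z_lf_l,
\]
with $\xi_j>0$ chosen so that $\norm{s_j}=1-\delta_j$. Since
$(A-\delta_jI)s_j=-c$, these points are stationary. As $L\to\infty$, we have
$\xi_j\to1-\delta_j$ and, by~\eqref{id2},
$m(s_j)-m^*\to(1-(1-\delta_j)^3)/6$. Hence, for large $L$,
\begin{equation}\label{gaps}
\delta_j/3<m(s_j)-m^*<\delta_j/2,\qquad j=1,\dots,N.
\end{equation}
The left inequality gives the errors in the statement, so it remains to
prove~\eqref{chain}.

Let $x=\tau v+P(Q)c+\sum_{i\in J}\alpha_is_i$, where $P$ is a polynomial of
degree at most $p$. Here $J=\{1,\dots,j\}$ in case~(a), $J=\{j\}$ in case~(b),
and $J=\emptyset$ if $j=0$. The polynomial
$R(b):=\sum_{i\in J}\alpha_i-1-Lb\,P(Lb-1)$ has degree at most $p+1$.
By~\eqref{id1} at $s^*$,
\[
\begin{split}
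2(m(x)-m^*)&\ge(x-s^*)^TA(x-s^*)\\
&=\sum_{i\in J}\delta_i\xi_i^2\alpha_i^2
+\sum_lw_l\Bigl(R(b_l)+\sum_{i\in J}\frac{\alpha_i\delta_i}{Lb_l-\delta_i}\Bigr)^2.
\end{split}
\]
The right-hand side is a quadratic form in the variables $\alpha_i$ and
$R(b_l)$. As $L\to\infty$, its coefficients converge to those of the positive
definite form
\[
B:=\sum_{i\in J}\delta_i(1-\delta_i)^2\alpha_i^2+\sum_lw_lR(b_l)^2.
\]
Thus $2(m(x)-m^*)\ge(1-o(1))B$, uniformly in $x$. On the other hand,
\[
1=\sum_{i\in J}\alpha_i-R(0)=\sum_{i\in J}\alpha_i-\sum_l\pi_l(0)R(b_l).
\]
We apply the Cauchy--Schwarz inequality and the bound
$\delta^{-1}(1-\delta)^{-2}\le\delta^{-1}+3$, valid for $0<\delta\le1/5$, to get
\[
1\le B\Bigl(H+\sum_{i\in J}\bigl(\delta_i^{-1}+3\bigr)\Bigr)
=B\bigl(\delta_{j+1}^{-1}-(5-H)\bigr).
\]
The equality holds in both cases by the choice of the $\delta_i$. Since $H<5$,
for large $L$ we obtain $m(x)-m^*>\delta_{j+1}/2$ for all such $x$. With the
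right inequality in~\eqref{gaps}, this proves~\eqref{chain}, with $S_j'$ in
place of $S_j$ in case~(b).
\end{proof}

\begin{remark}
The order $1/j$ in~(b) is attained by the memoryless rule that always uses
case~(a) of Theorem~\ref{th:step} with $d=v$. Indeed, in a normalized problem,
\eqref{deca} and Lemma~\ref{lem:err} show that the errors $E_j:=m(s_j)-m^*$
satisfy $E_1\le2$ and $E_{j+1}\le E_j-E_j^2/24$. This implies $E_j\le24/j$.
\end{remark}

We next show that, as a function of $k$ alone, the bound $2k+1$ cannot be
lowered even by one.

\begin{theorem}\label{th:exact}
For all $k\ge1$ and $p\ge0$, there is an instance with $k$ distinct negative
eigenvalues on which the solver may return $2k$ non-global stationary points in
a row against every rule of degree $p$. This remains true if the rule may also
use all the eigenvectors of the negative eigenvalues.
\end{theorem}

\begin{proof}
Let $q:=p+2k+1$ and $b_l:=l+1$. We consider normalized instances in
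$\R^k\times\R^q$ of the form
\[
Q=A-I,\qquad A=\diag(a_1,\dots,a_k,b_1,\dots,b_q),
\]
where $a_1=0$, $0\le a_i<1$, and the last $q$ entries of $c$ are non-zero.
Throughout the proof, each $S_j$ is enlarged by $\R^k\times\{0\}$.

A stationary point with multiplier $1-\delta$, where $\delta<1$, has last block
$u(\delta):=(-c_{k+l}/(b_l-\delta))_{l=1}^q$. For distinct
$\delta_1,\dots,\delta_j<1$ with $j\le2k$, the vectors
\begin{equation}\label{indep}
(b_l^ic_{k+l})_{l=1}^q\quad(0\le i\le p),\qquad u(\delta_1),\dots,u(\delta_j)
\end{equation}
are linearly independent. Indeed, a vanishing combination gives a rational
function $P(b)+\sum_i\alpha_i/(b-\delta_i)$ with $q$ zeros and with numerator of
degree at most $p+j<q$. So $P$ and all the $\alpha_i$ vanish.

Define
\[
\Psi(\delta):=\sum_{i:\,c_i\ne0}\frac{c_i^2}{(A_{ii}-\delta)^2}-(1-\delta)^2.
\]
We call a root of $\Psi$ \emph{regular} if it is simple and lies in
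$(0,1)\setminus\{a_1,\dots,a_k\}$. Each regular root gives the non-global
stationary point $-(A-\delta I)^{-1}c$. An instance is \emph{$N$-good}, for
$N\le2k$, if it has regular roots $\delta_1>\dots>\delta_N$ whose stationary
points satisfy~\eqref{chain}.

Under small perturbations of $(a,c)$, regular roots persist and vary
continuously. The space $S_j$ is the product of $\R^k$ and the span
of~\eqref{indep}, so it has a continuously varying basis. Since $m$ is coercive,
locally uniformly in the data, $m^*$ and $\min_{S_j}m$ vary continuously for
$j\le N$. In particular, being $N$-good is preserved.

We call an instance \emph{hard} if $c=-Az$, where $\norm z\le1$ and $z_i=0$
whenever $A_{ii}=0$. We claim the following. Suppose that a hard instance is
$N$-good, with $N<2k$, and is the limit as $\varepsilon\downarrow0$ of instances
having a regular root $\delta_\varepsilon\to0$. Then these instances are
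$(N+1)$-good for small $\varepsilon$.

To see this, let $e_1$ be the first coordinate vector. In the hard instance,
$z+\sqrt{1-\norm z^2}\,e_1$ is a global minimizer. By Lemma~\ref{lem:id}, all
global minimizers then have multiplier $1$, and so last block $u(0)$. By the
independence of~\eqref{indep}, applied to $\delta_1,\dots,\delta_N,0$, none of
them lies in $S_N$. Hence $\min_{S_N}m-m^*$ is positive, and it stays bounded
away from zero for small $\varepsilon$. By Lemma~\ref{lem:err}, the new
stationary point has error at most $2\delta_\varepsilon\to0$. This proves the
claim.

We use three perturbations of a hard instance, writing
$\zeta:=\sqrt{1-\norm z^2}$. Note that the unperturbed $\Psi$ is smooth near
$0$, with $\Psi(0)=-\zeta^2$.
\begin{enumerate}[(i)]
\item If $\norm z=1$, replace $z$ by $(1-\varepsilon)z$. Before the change,
$\Psi(0)=0$ and $\Psi'(0)=2+2\sum_{z_i\ne0}z_i^2/A_{ii}>0$. After it,
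$\Psi(0)<0$. The implicit function theorem gives a regular root tending to $0$.
The new instance is hard, with $\norm z<1$.
\item If $\norm z<1$ and $a_i=0$ for some $i\ge2$, set $a_i:=\varepsilon$ and
$z_i:=\zeta$, so that $c_i=-\varepsilon\zeta$. The perturbed function
$t\mapsto\Psi(\varepsilon t)$ converges in $C^1$ near $t=2$ to
$\zeta^2/(t-1)^2-\zeta^2$. Hence there is a regular root
$(2+o(1))\varepsilon$. The new instance is hard, with $\norm z=1$.
\item If $\norm z<1$, set $c_1:=\varepsilon\zeta$. Now
$t\mapsto\Psi(\varepsilon t)$ converges in $C^1$ near $t=1$ to
$\zeta^2/t^2-\zeta^2$. Hence there is a regular root $(1+o(1))\varepsilon$.
\end{enumerate}
In each case $(a,c)$ tends to its unperturbed value, so the claim applies.

Start with $a=0$ and with a unit vector $z$ whose non-zero entries are exactly
the last $q$. This instance is hard and $0$-good. Apply (i), then (ii) followed
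by (i) for each $i=2,\dots,k$, and finally (iii). At each step, take
$\varepsilon$ small enough for the claim and smaller than all the positive $a_i$
chosen before. After these $2k$ steps the instance is $2k$-good, and its
negative eigenvalues are the $k$ distinct numbers $a_i-1$.
\end{proof}

\section{Extension to approximate stationary points}\label{sec:approx}
In practice, a local solver only makes the gradient small. We show that
Algorithm~1 tolerates this with no change in its formulas. We first extend
Theorem~\ref{th:step}.

\begin{theorem}\label{th:stepapprox}
In Theorem~\ref{th:step}, replace stationarity by
$\norm{\nabla m(\bar s)}\le\eta$ and $\norm{\nabla m(\tilde s)}\le\eta$.
Then~\eqref{deca} still holds. In case~(b), suppose that
$D:=m(\tilde s)-m(\bar s)>\eta\norm{\tilde s-\bar s}$. Then $h>0$ and
\begin{equation}\label{decapprox}
m(\bar s)-m(\hat s)\ge\frac{a^2\theta}{6\sigma^2}
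+\frac{D-(1+h/a)\,\eta\norm{\tilde s-\bar s}}{(1+h/a)^2-1}.
\end{equation}
\end{theorem}

\begin{proof}
The proof of~\eqref{round} only used $\norm y\le\norm{\bar s}$, so~\eqref{deca}
holds. In case~(b), let $w$ and $t$ be as in the proof of
Theorem~\ref{th:step}, and apply~\eqref{id2} with $x=\tilde s$ and $s=\bar s$.
Its first term is at most $\eta\norm w<D$, so its last term is positive. Hence
$h>0$, inequality~\eqref{round} is valid, and
$h\norm w^2/4\ge D-\eta\norm w$. By~\eqref{mF}, the gradients of $m$ add at most
$t\eta\norm w$ to~\eqref{interp}. So~\eqref{Fdec} becomes
\[
F(\bar s)-F(y)\ge\frac{ta}4\norm w^2-t\eta\norm w
\ge\frac{ta}h\Bigl(D-\Bigl(1+\frac ha\Bigr)\eta\norm w\Bigr),
\]
and~\eqref{decapprox} follows from~\eqref{round}.
\end{proof}

Unlike the conditions in~\cite[Theorem~3]{cdl}, these do not involve
$\bar s^Td$. As a result, one tolerance, fixed in advance, serves for the whole
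run.

\begin{theorem}\label{th:approx}
Let $\epsilon\in(0,1]$. In Algorithm~1, replace stationarity of the points $s_j$
by
\[
\norm{\nabla m(s_j)}\le\frac{\kappa^4\epsilon^2}{24}\,\frac{\gamma^2}\sigma.
\]
Then the algorithm is well defined until it generates a point $s_N$ with
$\delta(s_N)\le\epsilon\gamma$. The first such index satisfies
\[
N\le2+\frac2\kappa\log_{3/2}\frac{18}{\kappa^3\epsilon},\qquad
m(s_N)-m^*\le18\,\epsilon\abs{m^*}.
\]
\end{theorem}

\begin{proof}
We normalize the problem, so that the tolerance is
$\eta=\kappa^4\epsilon^2/24$, and define $\delta_j$ and $D_j$ as in the proof of
Theorem~\ref{th:main}. Since $\eta\le\epsilon/24$, Lemma~\ref{lem:err} gives
\begin{equation}\label{errapprox}
m(s_j)-m^*\le3\max\{\delta_j,\epsilon\}\qquad\text{whenever }\delta_j\ge0.
\end{equation}

Suppose that $\delta_1,\dots,\delta_J>\epsilon$. We show by induction that
iteration $j\le J$ is well defined and that $D_j\ge\kappa^3\delta_j^2/6$. For
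$j=1$, this follows from~\eqref{deca} and~\eqref{atheta}. For $j\ge2$, we have
$\norm{s_{j-1}-s_j}\le2$ and $D_{j-1}>2\eta$. So Theorem~\ref{th:stepapprox}
applies and $h=\delta_{j-1}-\delta_j>0$. Using
$1+h/a\le\delta_{j-1}/(\kappa\delta_j)$ and $\epsilon^2\le\delta_{j-1}\delta_j$,
we get
\[
\Bigl(1+\frac ha\Bigr)\eta\norm{s_{j-1}-s_j}
\le\frac{\kappa^3\epsilon^2\delta_{j-1}}{12\,\delta_j}
\le\frac{\kappa^3\delta_{j-1}^2}{12}\le\frac{D_{j-1}}2.
\]
Thus~\eqref{decapprox} completes the induction, and it also gives~\eqref{rec}
with $\omega=1/2$. By~\eqref{errapprox}, $D_J\le3\delta_J$. Lemma~\ref{lem:rec}
with $C=3$ and $\rho=(2/3)^{\kappa/2}$ yields
$\epsilon<18\kappa^{-3}(2/3)^{\kappa(J-1)/2}$. Hence $N$ exists. If $N\ge2$,
taking $J=N-1$ gives the bound on $N$, which is trivial for $N=1$.

If $\delta_N\ge0$, the error bound follows from~\eqref{errapprox}
and~\eqref{mstar}. Otherwise, $\lambda:=\norm{s_N}>1$ and $Q+\lambda I$ is
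positive definite. Let $r:=\norm{s^*}\ge1$ for a global minimizer $s^*$.
By~\eqref{id1} at $s_N$ and~\eqref{mstar},
\[
m(s_N)-m^*\le\eta(r+\lambda)-\frac12(\lambda-r)^2
\le2\eta r+\frac{\eta^2}2\le3\eta r^3\le18\,\epsilon\abs{m^*}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
For the restart rules considered here, the worst-case number of stationary
points needed to solve~\eqref{prob} to relative accuracy $\epsilon$ is of order
$\min\{k,\log(1/\epsilon)\}$, and the number needed to solve it exactly is
$2k+1$. A closed-form restart from the last two stationary points attains both.
With one stationary point, and $k$ unrestricted, the order is $1/\epsilon$.

The best coefficient of $\log_2(1/\epsilon)$ lies between $1$ and $1.45$, and we
have not determined it. The practical effect of the new restart inside cubic
regularization methods also remains to be tested.

\end{document}
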